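# A short proof of the complexity bound for nonsymmetric potential-reduction methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Nesterov's $O(\sqrt{\nu}\ln\frac1\epsilon)$ bound for the nonsymmetric primal-dual potential-reduction method. It applies to any strictly feasible primal-dual pair of conic problems with a $\nu$-logarithmically homogeneous self-concordant barrier. The method, its step size, the conditions on its parameters and the constants in the bound are the original ones. We treat lifting and prediction as a single move. After rescaling, the new primal and dual points are opposite displacements of the same vector, so the first-order errors cancel. Only textbook properties of the barriers are used. The same representation also gives a short proof for the method based on the first-order affine-scaling direction.

**Keywords:** conic problems, interior-point methods, potential-reduction methods, self-concordant barriers, primal-dual lifting, affine-scaling direction.

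## 1 Introduction

**Motivation.** Potential reduction is one of the standard ways to justify long steps in interior-point methods. For linear programming, the primal-dual potential goes back to Tanabe and to Todd and Ye [11], and the alternation of primal Newton steps with dual updates goes back to Ye [12]. These ideas were extended to conic problems in [6] and [1]. For self-scaled cones, one can also use the affine-scaling direction defined by a scaling point [7].

In [3], Nesterov showed that this direction is available for every cone: a well-centered primal point is the scaling point of an explicit primal-dual pair, called its *lifting*. In [4] he built a potential-reduction method on this construction and proved its complexity bound [4, Theorem 3]. Later work obtains the same order of complexity for path-following schemes (see [10], [8], [13], and [5] for a dual version of the lifting). Those results concern different algorithms.

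The proof in [4] imports two theorems from [3]. The first describes the lifted point: its centrality, its duality gap, the discrepancy between its primal and dual gradients, and both of its Hessians. The second bounds the growth of a proximity measure when one moves from that point along the affine-scaling direction.

We show that the analysis need not stop at the lifted point. At the scaling point, the primal and dual barriers have a common upper model. Up to positive factors, which the proximity measure ignores, the predicted pair has the form $(v-w,\,v+w)$. The sum of the two models is then even in $w$, and one estimate covers lifting and prediction together. No gradient or Hessian at the lifted point enters the proof of the main theorem.

Estimating both barriers from the scaling point is a natural route to the centrality bound of [3], and we claim no priority for it. The identity $|p-q|=|p+q|$ for the orthogonal parts of a scaled direction is familiar from linear programming (see, for example, [9]). Our contribution is to combine these with rescaling and symmetry so as to recover the exact constants of [4]. Our comparison of proofs refers to [4] and to the statements it quotes from [3].

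**Contents.** Section 2 introduces the problem and the lifting, and proves two lemmas. Section 3 describes the method and proves the main result, Theorem 2. Section 4, which is not needed for that result, treats the second method of [4].

**Notation and generalities.** Let $E$ be a finite-dimensional real space with dual $E^*$. Let $K\subset E$ be a closed convex pointed cone with nonempty interior, and let $K^*$ be its dual cone. We fix a self-concordant barrier $F$ for $K$ with $F(\tau x)=F(x)-\nu\ln\tau$ for $\tau>0$, where $\nu\ge1$. Then
$$F_*(s)=\max_{x\in\operatorname{int}K}\{-\langle s,x\rangle-F(x)\}$$
is a barrier of the same kind for $K^*$, with the same $\nu$ [6, Section 2.4]. Put
$$\omega(\tau)=-\tau-\ln(1-\tau),\qquad \omega_*(a)=a-\ln(1+a).$$
Both functions are convex and increasing for nonnegative arguments, and both vanish at zero. Direct substitution gives
$$a\tau-\omega(\tau)=\omega_*(a)\quad\text{for }\ \tau=\tfrac{a}{1+a},\ \ a\ge0. \tag{1.1}$$

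Sections 2 and 3 rest on two standard facts. First, if $x\in\operatorname{int}K$ and $r=\langle F''(x)h,h\rangle^{1/2}<1$, then $x+h\in\operatorname{int}K$ and
$$F(x+h)\le F(x)+\langle F'(x),h\rangle+\omega(r). \tag{1.2}$$
The same holds for $F_*$ [2, Section 4.1].

Second, for $u\in\operatorname{int}K$ write
$$H=F''(u),\qquad (h,h')=\langle Hh,h'\rangle,\qquad |h|=(h,h)^{1/2}.$$
Then $H$ is positive definite, $Hu\in\operatorname{int}K^*$, and [6, Sections 2.3, 2.4]
$$\begin{gathered}F'(u)=-Hu,\qquad |u|^2=\nu,\\ F_*(Hu)=-\nu-F(u),\qquad F_*'(Hu)=-u,\qquad F_*''(Hu)=H^{-1}.\end{gathered} \tag{1.3}$$
In particular, the local norm of $Hh$ at $Hu$, defined by $F_*$, equals $|h|$.

## 2 Conic problems and primal-dual lifting

Let $A:E\to R^m$ be linear and onto. We study the pair of problems
$$f^*=\min\{\langle c,x\rangle:\ Ax=b,\ x\in K\},\qquad \max\{\langle b,y\rangle:\ s+A^*y=c,\ s\in K^*\}.$$
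A point $z=(x,s,y)$ is *strictly feasible* if it satisfies both linear equations, $x\in\operatorname{int}K$, and $s\in\operatorname{int}K^*$. We assume that such a point exists. Its duality gap is
$$\langle s,x\rangle=\langle c,x\rangle-\langle b,y\rangle>0.$$

The *proximity measure* is
$$\Omega(z)=\Omega(x,s)=F(x)+F_*(s)+\nu\ln\tfrac{\langle s,x\rangle}{\nu}+\nu .$$
It does not change when $x$ and $s$ are multiplied by arbitrary positive numbers. It is nonnegative, as one sees by taking the point $\nu x/\langle s,x\rangle$ in the definition of $F_*$.

The next lemma is our only estimate of $\Omega$.

**Lemma 1** *Let $u\in\operatorname{int}K$ and $\beta,\xi\in[0,1)$. Suppose that $|\delta|\le\beta$ and $|w|\le(1-\beta)\xi$. Then*
$$x=u-\delta-w\in\operatorname{int}K,\qquad s=H(u-\delta+w)\in\operatorname{int}K^*,$$
*and*
$$\Omega(x,s)\le\beta^2+2\omega(\beta)+2\omega(\xi). \tag{2.1}$$

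**Proof:**
Put $\varphi(h)=\omega(|h|)$. Since $|\delta\pm w|<1$, we may apply (1.2) to $F$ at $u$ and to $F_*$ at $Hu$. This gives both inclusions and, by (1.3), the first two lines below. The third line follows from $\ln a\le a-1$.
$$\begin{aligned}F(x)&\le F(u)+(u,\delta+w)+\varphi(\delta+w),\\ F_*(s)&\le-\nu-F(u)+(u,\delta-w)+\varphi(\delta-w),\\ \nu\ln\tfrac{\langle s,x\rangle}{\nu}+\nu&\le\langle s,x\rangle=\nu-2(u,\delta)+|\delta|^2-|w|^2 .\end{aligned}$$
Adding them, we get
$$\Omega(x,s)\le\beta^2+\psi(1),\qquad\text{where }\ \psi(\sigma)=\varphi(\delta+\sigma w)+\varphi(\delta-\sigma w).$$

In the scalar product $(\cdot,\cdot)$, the gradient of $\varphi$ is $h/(1-|h|)$. Its Hessian therefore has eigenvalue $(1-|h|)^{-2}$ along $h$ and $(1-|h|)^{-1}$ on the orthogonal complement. For $\sigma\in[0,1]$ we have $1-|\delta\pm\sigma w|\ge(1-\beta)(1-\sigma\xi)$, so
$$\psi''(\sigma)\le\frac{2\xi^2}{(1-\sigma\xi)^2}=\frac{d^2}{d\sigma^2}\,2\omega(\sigma\xi).$$
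The function $\psi$ is even, so $\psi'(0)=0$. Integrating twice gives
$$\psi(1)\le\psi(0)+2\omega(\xi)\le2\omega(\beta)+2\omega(\xi).\qquad\square$$

We now recall the construction of [3]. Let $u\in\operatorname{int}K$, $Au=b$ and $t>0$. Solve the primal Newton system
$$tc+F'(u)+H\delta=tA^*\hat y,\qquad A\delta=0, \tag{2.2}$$
and put $\lambda=|\delta|$ and $v=u-\delta$. The *lifting* of $u$ is
$$\hat z=(\hat x,\hat s,\hat y),\qquad \hat x=v,\qquad \hat s=c-A^*\hat y.$$
Since $F'(u)=-Hu$, the first equation in (2.2) says exactly that $t\hat s=Hv$.

The *affine-scaling direction* $\Delta z=(\Delta x,\Delta s,\Delta y)$ is the solution of
$$\Delta s+\tfrac1tH\Delta x=\hat s,\qquad A\Delta x=0,\qquad \Delta s+A^*\Delta y=0. \tag{2.3}$$
All points $z(\alpha)=(x(\alpha),s(\alpha),y(\alpha))=\hat z-\alpha\Delta z$ satisfy the linear constraints. They also have the symmetric form required by Lemma 1.

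**Lemma 2** *There is a vector $\bar v$ with $|\bar v|=|v|$ such that, for $\alpha\in[0,1)$ and $\theta=\frac{\alpha}{2-\alpha}$,*
$$x(\alpha)=\left(1-\tfrac\alpha2\right)(v-\theta\bar v),\qquad t\,s(\alpha)=\left(1-\tfrac\alpha2\right)H(v+\theta\bar v). \tag{2.4}$$
*Moreover, $t\langle s(\alpha),x(\alpha)\rangle=(1-\alpha)|v|^2$.*

**Proof:**
Put $p=\Delta x$ and $q=tH^{-1}\Delta s$. By (2.3),
$$p+q=v,\qquad (p,q)=-t\langle A\Delta x,\Delta y\rangle=0.$$
Hence $\bar v=p-q$ has the same norm as $v$. Substituting $p=\frac12(v+\bar v)$ and $q=\frac12(v-\bar v)$ into $x(\alpha)=v-\alpha p$ and $ts(\alpha)=H(v-\alpha q)$ gives (2.4). Finally, $(v-\alpha p,\,v-\alpha q)=(1-\alpha)|v|^2$. $\square$

## 3 Potential-reduction method

Fix $\rho>0$ and a tolerance $\beta\in(0,1)$. Up to an additive constant, the normalized penalty potential of [4] is
$$P(z)=\Omega(z)+\rho\ln\langle s,x\rangle=F(x)+F_*(s)+(\nu+\rho)\ln\langle s,x\rangle+\text{const}.$$
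Put $D=\rho\,\frac{1-\beta}{\sqrt\nu+\beta}$. The constants used in [4] are
$$\Delta_1=\frac{\rho^2}{\nu+\rho}-\frac{2\beta\rho}{\sqrt\nu}-\beta^2-2\omega(\beta),\qquad \Delta_2=D-\beta^2,\qquad \alpha^*=\frac{1-\beta}{\sqrt\nu+\beta}\cdot\frac{\Delta_2}{1+\Delta_2}.$$

We write the method of [4] as a single loop.

**0. Initialization.** Choose a strictly feasible point $z_0=(x_0,s_0,y_0)$ and put $f_0=\langle b,y_0\rangle$.

**1. Newton system.** At the current point $z=(u,s,y)$, solve (2.2) with
$$t=\frac{\nu+\rho}{\langle c,u\rangle-\langle b,y\rangle}=\frac{\nu+\rho}{\langle s,u\rangle}.$$

**2. Correction.** If $\lambda>\beta$, the next point is $\left(u+\frac{\delta}{1+\lambda},\,s,\,y\right)$.

**3. Lifting and prediction.** If $\lambda\le\beta$, the next point is $z(\alpha^*)$. One may take instead any strictly feasible $z(\alpha)$ with
$$P(z(\alpha))\le\max\{P(z(\alpha^*)),\ P(\hat z)-\omega_*(\Delta_2)\}. \tag{3.1}$$

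One *iteration* consists of Step 1 followed by Step 2 or Step 3.

The correction step is handled in the usual way. Put $h=\frac{\delta}{1+\lambda}$, so that $|h|=\frac{\lambda}{1+\lambda}<1$. Since $A\delta=0$, we have $\langle s,h\rangle=\langle c,h\rangle$, and (2.2) gives $\langle tc+F'(u),h\rangle=-\lambda|h|$. By (1.2), the new point is strictly feasible. By (1.2), the concavity of the logarithm and (1.1),
$$P(u+h,s,y)-P(z)\le\langle tc+F'(u),h\rangle+\omega(|h|)=-\omega_*(\lambda)\le-\omega_*(\beta). \tag{3.2}$$

For Step 3 we compare the new point directly with $z$.

**Theorem 1** *Let $z$ be strictly feasible, and suppose that Step 1 gives $\lambda\le\beta$. Let $\alpha\in[0,1)$ satisfy*
$$\xi\stackrel{\rm def}{=}\frac{\alpha}{2-\alpha}\cdot\frac{\sqrt\nu+\beta}{1-\beta}<1 .$$
*Then $z(\alpha)$ is strictly feasible, and*
$$P(z)-P(z(\alpha))\ge\Delta_1+2\,[D\xi-\omega(\xi)]. \tag{3.3}$$

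**Proof:**
Put $\theta=\frac{\alpha}{2-\alpha}$. We have $|\bar v|=|v|\le\sqrt\nu+\beta$, so $w=\theta\bar v$ satisfies $|w|\le(1-\beta)\xi$. By (2.4), $x(\alpha)$ and $s(\alpha)$ are positive multiples of the two points in Lemma 1. Hence $z(\alpha)$ is strictly feasible. Since $\Omega(z)\ge0$,
$$\Omega(z(\alpha))-\Omega(z)\le\beta^2+2\omega(\beta)+2\omega(\xi).$$

By Lemma 2 and the choice of $t$,
$$\frac{\langle s(\alpha),x(\alpha)\rangle}{\langle s,u\rangle}=\frac{(1-\alpha)|v|^2}{\nu+\rho}\le\frac{1-\theta}{1+\theta}\left(1+\frac{\beta}{\sqrt\nu}\right)^2\left(1-\frac{\rho}{\nu+\rho}\right).$$
Use $\ln\frac{1-\theta}{1+\theta}\le-2\theta$ for the first factor and $\ln(1+a)\le a$ for the other two. As $\rho\theta=D\xi$, we obtain
$$\rho\ln\frac{\langle s(\alpha),x(\alpha)\rangle}{\langle s,u\rangle}\le-2D\xi+\frac{2\beta\rho}{\sqrt\nu}-\frac{\rho^2}{\nu+\rho}.$$
Adding this to the estimate for $\Omega$ gives (3.3). $\square$

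We can now prove the main result, which is Theorem 3 of [4].

**Theorem 2** *Let $\rho=\sqrt\nu$, and let $\beta\in(0,1)$ satisfy*
$$\Delta_2>0,\qquad \Delta_1+\omega_*(\Delta_2)\ge\omega_*(\beta). \tag{3.4}$$
*Then all iterates $z_j$ are strictly feasible, and every iteration decreases $P$ by at least $\omega_*(\beta)$. For $\epsilon>0$, the duality gap of $z_j$ is at most $\epsilon$ as soon as*
$$j\ \ge\ \frac1{\omega_*(\beta)}\left[\Omega(z_0)+\sqrt\nu\,\ln\frac{\langle c,x_0\rangle-f_0}{\epsilon}\right]. \tag{3.5}$$

**Proof:**
Step 2 is covered by (3.2). For Step 3, put $\tau=\frac{\Delta_2}{1+\Delta_2}$. We have $\alpha^*\in(0,1)$, and the corresponding value of $\xi$ is $\frac{\tau}{2-\alpha^*}\le\tau<1$. Convexity gives $\omega(\xi)\le\frac{\omega(\tau)}{2-\alpha^*}$. Since $D\ge\Delta_2$, it follows from (1.1) that
$$2[D\xi-\omega(\xi)]\ge\tfrac{2}{2-\alpha^*}\,[\Delta_2\tau-\omega(\tau)]\ge\omega_*(\Delta_2).$$
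Theorem 1, applied with $\alpha=\alpha^*$ and with $\alpha=0$, now shows that both terms in the maximum in (3.1) are at most $P(z)-\Delta_1-\omega_*(\Delta_2)$. By (3.4), Step 3 also decreases $P$ by at least $\omega_*(\beta)$.

Finally, $\Omega\ge0$ implies
$$\sqrt\nu\ln\langle s_j,x_j\rangle\le P(z_j)\le\Omega(z_0)+\sqrt\nu\ln(\langle c,x_0\rangle-f_0)-j\,\omega_*(\beta),$$
which proves the last claim. $\square$

Conditions (3.4) hold for every $\nu\ge1$ with $\beta=\frac15$. Indeed, in this case $\Delta_1\ge\frac12-\frac1{25}+2\ln\frac45>0$ and $\Delta_2\ge\frac23-\frac1{25}>\beta$.

**Remark.** In [4] the primal feasible set is assumed bounded, and the method starts from $x_0$ and an arbitrary number $f_0<f^*$. Theorem 2 covers this start. Boundedness gives $K\cap\ker A=\{0\}$, so by separation $A^*\bar y\in\operatorname{int}K^*$ for some $\bar y$. Since $\langle b,\bar y\rangle=\langle A^*\bar y,x_0\rangle>0$, moving along $-\bar y$ keeps a dual point strictly feasible and sends its objective to $-\infty$. On the convex set of strictly feasible dual points, the objective has supremum $f^*$ by strong duality. Hence it takes the value $f_0$ at some point $(s_0,y_0)$ of this set. The method uses that point only through $f_0$.

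## 4 Prediction along the first-order direction

The second method of [4] changes only the prediction direction. Keep the notation of Step 3, so that $\lambda\le\beta$. Call $d=(d_x,d_s,d_y)$ a *feasible displacement* if $Ad_x=0$ and $d_s+A^*d_y=0$, and put
$$\|d\|^2=|d_x|^2+|tH^{-1}d_s|^2 .$$
Let $e$ maximize the derivative $P'(\hat z)[d]$ over feasible displacements with $\|d\|=1$, and let $\mu\ge0$ be the maximal value.

The first-order direction [4, (4.4)] minimizes $-P'(\hat z)[d]+\frac1{2t}\|d\|^2$ over feasible displacements, so it equals $t\mu e$. With the step size prescribed there, the next point is
$$z_+=\hat z-(1-\beta)\tau e,\qquad\text{where }\ \tau=\frac{M}{1+M},\quad M=(1-\beta)\mu .$$

Here we need one more standard fact [2, Section 4.1]. In the setting of (1.2),
$$(1-r)^2F''(x)\preceq F''(x+h)\preceq(1-r)^{-2}F''(x). \tag{4.1}$$
Integration along the segment, with $\int_0^1[(1-\sigma r)^{-2}-1]\,d\sigma=\frac r{1-r}$, gives
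$$\|F'(x+h)-F'(x)-F''(x)h\|_x^*\le\frac{r^2}{1-r}, \tag{4.2}$$
where $\|g\|_x^*=\langle g,[F''(x)]^{-1}g\rangle^{1/2}$ (see also [5, Lemma 1]). Both inequalities hold for $F_*$ as well.

**Theorem 3** *Let $\rho>0$, $\lambda\le\beta<1$ and $\Delta_2\ge0$. Then $M\ge\Delta_2$, the point $z_+$ is strictly feasible, and*
$$P(\hat z)-P(z_+)\ge\omega_*(M). \tag{4.3}$$
*Consequently, Theorem 2 remains true if Step 3 produces $z_+$.*

**Proof:**
We bound $\mu$ from below by testing the direction $\Delta z$, for which $\|\Delta z\|^2=|p|^2+|q|^2=|v|^2$. By Lemma 2,
$$P(z(\alpha))=F(v-\theta\bar v)+F_*(H(v+\theta\bar v))+\nu\ln(1-\theta^2)+\rho\ln(1-\alpha)+\text{const}.$$
Differentiating at $\alpha=0$, where $\frac{d\theta}{d\alpha}=\frac12$, we get
$$P'(\hat z)[\Delta z]=\rho+\tfrac12\left(H^{-1}F'(v)-F_*'(Hv),\ \bar v\right).$$
By (4.2) and (1.3), both $H^{-1}F'(v)$ and $F_*'(Hv)$ lie within distance $\frac{\beta^2}{1-\beta}$ of $-(u+\delta)$ in the norm $|\cdot|$. Hence $\mu\ge\frac{\rho}{|v|}-\frac{\beta^2}{1-\beta}$. Since $|v|\le\sqrt\nu+\beta$, this gives $M\ge\Delta_2$.

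Next, (4.1) and homogeneity give
$$F''(\hat x)\preceq(1-\beta)^{-2}H,\qquad F_*''(\hat s)\preceq t^2(1-\beta)^{-2}H^{-1}.$$
So the local norms $r_1,r_2$ of the primal and dual parts of $z_+-\hat z$, taken at $\hat x$ and $\hat s$, satisfy $r_1^2+r_2^2\le\tau^2<1$. Thus $z_+$ is strictly feasible. Also $\omega(r_1)+\omega(r_2)\le\omega(\tau)$, because $\omega(r)/r^2$ is increasing.

The duality gap is affine on the feasible set, so its logarithm is concave there. Therefore (1.2) and (1.1) yield
$$P(z_+)-P(\hat z)\le-M\tau+\omega(\tau)=-\omega_*(M).$$
Together with Theorem 1 for $\alpha=0$, this gives $P(z)-P(z_+)\ge\Delta_1+\omega_*(\Delta_2)$. That is all the proof of Theorem 2 requires of Step 3. $\square$

Since $M\ge\tau\ge\frac{\Delta_2}{1+\Delta_2}$, inequality (4.3) implies the estimate of [4, Theorem 5].

We end with a comment on the step size in the first method. The right-hand side of (3.3) is largest at $\xi=\frac{D}{1+D}$. This corresponds to
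$$\alpha=\frac{2\theta}{1+\theta},\qquad \theta=\frac{1-\beta}{\sqrt\nu+\beta}\cdot\frac{D}{1+D}.$$
With this step, lifting and prediction together decrease the potential by at least $\Delta_1+2\omega_*(D)$, compared with $\Delta_1+\omega_*(D-\beta^2)$ in [4]. For this step, conditions (3.4) in Theorem 2 can be replaced by the single weaker condition $\Delta_1+2\omega_*(D)\ge\omega_*(\beta)$.
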